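# Sharp Convergence Orders for the Discrete Approximation of Two-Stage Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discretization of a strongly monotone two-stage stochastic linear complementarity problem in which the data are averaged over the cells of a partition. The known error bound is of first order in the mesh size $\Delta$. Under the same hypotheses, we show that the first stage error is always $o(\Delta)$ and characterize how slowly it can decay. For data with Lipschitz derivatives and a bounded density, the error is $O(\Delta^2)$ without strict complementarity. The constant in this bound can be exponential in the number of second stage variables. We prove that the critical order for bounds independent of the number of variables is exactly $1+\frac1\pi\arccos\rho$, where $\rho<1$ is the contraction factor of the projection method for the second stage. No scenario set chosen independently of the coefficients has a better order.

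**Key words.** Two-stage stochastic linear complementarity problem, discrete approximation, error bound, fractional Sobolev space.

## 1 Introduction

Let $\xi$ be a random vector whose distribution $P$ has compact support $\Xi\subset\mathbb R^l$. The two-stage stochastic linear complementarity problem (SLCP) asks for $x\in\mathbb R^n$ and a measurable $y:\Xi\to\mathbb R^m$ such that

$$
\begin{cases}
0\le x\perp Ax+\mathbb E[B(\xi)y(\xi)]+q_1\ge0,\\
0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\text{for a.e. }\xi\in\Xi.
\end{cases}\tag{1.1}
$$

This model covers optimality conditions of two-stage quadratic programs and equilibrium conditions of two-stage games. Solvers such as progressive hedging [19] need finitely many scenarios. Chen, Sun and Xu [5] therefore split $\Xi$ into $K$ cells of diameter at most $\Delta$ and replace the data on each cell by their conditional means. For strongly monotone problems with Lipschitz data, their main quantitative result [5, Theorem 3.2] bounds the error of the resulting first stage solution by

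$$\|x^K-x^*\|\le C\Delta,\tag{1.2}$$

with a matching bound for the second stage. The constant involves only norms and moduli of the data.

Gwinner and Raciti [8] had proved convergence of an averaging scheme for one-stage random variational inequalities. Later work on two-stage problems treats sample average approximation [4] and stability under changes of $P$ [10]. The latest analysis of a partition scheme known to us is by Chen, Guo and Lee [3], who couple (1.1) with a differential equation and again obtain first order. In numerical integration, conditional means are known to give second order for smooth integrands [17]. Lemaire, Montes and Pagès [11] extend this to certain nonsmooth integrands for optimal quantizers on the line. In (1.1), however, the integrand is defined implicitly, has up to $2^m$ pieces, and may be degenerate on a complicated set.

We improve (1.2) in three ways, for the same scheme and for arbitrary measurable cells (Theorem 3.1).

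(i) Under the hypotheses of [5] alone, the largest error $\mathcal E(\delta)$ over partitions with $\Delta\le\delta$ satisfies $\int_0^1\mathcal E(\delta)\delta^{-2}d\delta<\infty$. In particular, no fixed problem attains the rate (1.2). The integral condition is best possible (Example 4.1).

(ii) If $P$ has a bounded density and the data are of class $C^{1,s-1}$ with $1<s\le2$, the error is $O(\Delta^s)$. For $s=2$, accuracy $\varepsilon$ thus needs $O(\varepsilon^{-l/2})$ cells instead of $O(\varepsilon^{-l})$. The order is sharp, and the constant must in general grow exponentially with $m$ (Examples 4.2 and 4.3).

(iii) The constant in (ii) is independent of $m$ and $n$ whenever
$$s<s^*(\rho):=1+\frac1\pi\arccos\rho.$$
Here $\rho<1$ bounds $\min_{\epsilon>0}\|I-\epsilon M(\xi)\|$, and such a $\rho$ always exists. For $0<\rho<1$ no such bound holds with $s>s^*(\rho)$, even for affine data and freely chosen scenarios and weights (Theorem 4.1). We do not decide the endpoint $s=s^*(\rho)$.

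Both halves of (iii) come from one fact: the infimum of the angles between complementary functions in the homogeneous Sobolev space of order $s\in(1,\frac32)$ is $\pi(\frac32-s)$ (Proposition 2.1).

We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms. The operations $|\cdot|$, $(\cdot)_+$ and $\min$ act componentwise. The Fourier transform is $\hat v(\omega)=\int v(t)e^{-i\omega^Tt}dt$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $l$ and the parameters $\kappa,L,s,\rho$ introduced below. They never depend on $m$, $n$ or the partition.

## 2 Structure of the second stage solution

Since $\Xi$ is compact, the hypotheses of [5, Theorem 3.2] give the following.

**Assumption 2.1.** There are $\kappa,L>0$ such that
$$z^TAz+z^TB(\xi)u+u^TN(\xi)z+u^TM(\xi)u\ge\kappa(\|z\|^2+\|u\|^2)\tag{2.1}$$
for all $z,u$ and all $\xi\in\Xi$. The norms of $A$ and $q_1$ are at most $L$, and $B,M,N,q_2$ are bounded by $L$ and $L$-Lipschitz on $\Xi$.

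We use some standard facts [6, Theorem 2.3.3 and its proof]. Let $F:\mathbb R^k\to\mathbb R^k$ be $\Lambda$-Lipschitz and strongly monotone with modulus $\kappa$. Then $0\le v\perp F(v)\ge0$ has a unique solution $v^*$, and
$$\kappa\|v-v^*\|\le(1+\Lambda)\|\min(v,F(v))\|\quad\text{for all }v.\tag{2.2}$$
If $\tilde v$ solves the problem for another mapping $\tilde F$, then $(\tilde v-v^*)^T(\tilde F(\tilde v)-F(v^*))\le0$, and hence
$$\kappa\|\tilde v-v^*\|\le\|F(\tilde v)-\tilde F(\tilde v)\|.\tag{2.3}$$
The choice $\tilde F=F-F(0)$ gives $\kappa\|v^*\|\le\|F(0)\|$.

Write $\operatorname{sol}(M,q)$ for the solution when $F(v)=Mv+q$, and put
$$\bar y(x,\xi)=\operatorname{sol}(M(\xi),N(\xi)x+q_2(\xi)),\qquad G(x)=Ax+\mathbb E[B(\xi)\bar y(x,\xi)]+q_1.$$
Then (1.1) reduces to $0\le x\perp G(x)\ge0$. The next lemma is known [3, 5]. We include the proof to keep track of the constants.

**Lemma 2.1.** *Let Assumption 2.1 hold.*

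*(i) The maps $\bar y(\cdot,\xi)$ and $G$ are $C$-Lipschitz, and $G$ is strongly monotone with modulus $\kappa$. Hence (1.1) has a unique solution $(x^*,y^*)$, with $\|x^*\|\le C$ and $y^*=\bar y(x^*,\cdot)$.*

*(ii) The functions*
$$q=Nx^*+q_2,\qquad Y=\operatorname{sol}(M,q)=y^*,\qquad Z=MY+q,\qquad V=(Y,Z)\tag{2.4}$$
*are bounded by $C$ and $C$-Lipschitz on $\Xi$.*

**Proof.** Let $z=x-\tilde x$ and $u=\bar y(x,\xi)-\bar y(\tilde x,\xi)$. Complementarity gives $u^T(Mu+Nz)\le0$, so (2.1) yields $z^T(Az+Bu)\ge\kappa\|z\|^2$. Taking expectations proves strong monotonicity. The bounds and Lipschitz estimates follow from (2.3). ∎

Orders above one require more regularity. Let $s\in(1,2]$.

**Assumption 2.2.** The set $\Xi$ lies in a ball of radius $L$, and $P$ has a Lebesgue density bounded by $L$. Each $H\in\{M,N,q_2\}$ extends to a $C^1$ map on $\mathbb R^l$ such that, for all unit vectors $e$,
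$$\|H\|\le L,\qquad\|\partial_eH\|\le L,\qquad\|\partial_eH(\xi)-\partial_eH(\zeta)\|\le L\|\xi-\zeta\|^{s-1}.$$

Data that are smooth near $\Xi$, such as affine data, have such extensions after multiplication by a cutoff function. Formula (2.4) then defines $V$ within distance $\kappa/(2L)$ of $\Xi$.

We also fix $\rho\in[0,1)$ such that
$$\text{for each }\xi\in\Xi\text{ there is }\epsilon>0\text{ with }\|I-\epsilon M(\xi)\|\le\rho.\tag{2.5}$$
This is no restriction, because $\epsilon=\kappa/L^2$ gives $\rho=(1-\kappa^2/L^2)^{1/2}$. For a single matrix, the least such $\rho$ is the sine of Gustafson's operator angle [7].

### 2.1 The angle between complementary functions

In this subsection $1<s<\frac32$. For real functions on the line, let
$$\langle f,g\rangle_s=\frac1{2\pi}\int|\omega|^{2s}\hat f\,\overline{\hat g}\,d\omega,\qquad\|f\|_s^2=\langle f,f\rangle_s.$$
For vector functions we sum over the components. By Plancherel's theorem there is $c_s>0$ with
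$$\|f\|_s^2=c_s\iint\|f'(t)-f'(\tau)\|^2|t-\tau|^{1-2s}dt\,d\tau.\tag{2.6}$$
Define
$$\alpha_s=\frac{\Gamma(s+\frac12)^2}{\pi},\qquad\beta_s=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)},\qquad\gamma_s=\frac{\Gamma(2s+1)|\sin\pi s|}{\pi},$$
so that $\gamma_s\beta_s=|\sin\pi s|\,\alpha_s$. If $f,g\in C_c^\infty(\mathbb R)$ have disjoint supports, then by [15, Theorem 2]
$$\langle f,g\rangle_s=\gamma_s\iint f(t)g(\tau)|t-\tau|^{-1-2s}dt\,d\tau.\tag{2.7}$$

We need two Hardy inequalities. The first is classical; see [9, Theorem 329], and [1] for related results. The passage to an interval by inversion follows Loss and Sloane [12], who treat orders below one.

**Lemma 2.2.** *(i) If $v\in C_c^\infty(0,\infty)$ and $F(u)=e^{(1/2-s)u}v(e^u)$, then*
$$\|v\|_s^2=\frac1{2\pi}\int|\hat F(\lambda)|^2\left|\frac{\Gamma(s+\frac12+i\lambda)}{\Gamma(\frac12+i\lambda)}\right|^2d\lambda\ \ge\ \alpha_s\int v(t)^2t^{-2s}dt.\tag{2.8}$$

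*(ii) If $v\in C_c^\infty(a,b)$ and $d(t)=(t-a)(b-t)/(b-a)$, then $\|v\|_s^2\ge\alpha_s\int v^2d^{-2s}$.*

**Proof.** Part (i). Let $\phi=v''*t_+^{1-s}/\Gamma(2-s)$. This function vanishes on $(-\infty,0]$ and satisfies $|\hat\phi|=|\omega|^s|\hat v|$. The semigroup law for Riemann–Liouville integrals gives $v=\phi*t_+^{s-1}/\Gamma(s)$. Thus $\Phi(u)=e^{u/2}\phi(e^u)$ has $L^2$ norm $\|v\|_s$, and
$$F(u)=\frac1{\Gamma(s)}\int_0^1(1-a)^{s-1}a^{-1/2}\Phi(u+\log a)\,da.$$
So $\hat F$ is $\hat\Phi$ multiplied by
$$\frac1{\Gamma(s)}\int_0^1(1-a)^{s-1}a^{-1/2+i\lambda}da=\frac{\Gamma(\frac12+i\lambda)}{\Gamma(s+\frac12+i\lambda)}.$$
This proves the identity. The modulus of the last integral is largest at $\lambda=0$, and $\int F^2du=\int v^2t^{-2s}dt$. The inequality follows.

Part (ii). We may take $a=0$. Put
$$v_z(t)=t^{2z-1}v(1/t),\qquad Q_z(v)=\int|\omega|^{2z}\hat v(\omega)\hat v(-\omega)\,d\omega.$$
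For $z\in(-\frac12,0)$, the form $Q_z(v)$ is a constant multiple of the Riesz energy $\iint v(t)v(\tau)|t-\tau|^{-1-2z}dt\,d\tau$. Inverting both variables shows that $Q_z(v_z)=Q_z(v)$. Both sides are holomorphic for $\operatorname{Re}z>-\frac12$, so $\|v_s\|_s=\|v\|_s$. Part (i) on the half-line $(1/b,\infty)$ now gives
$$\|v\|_s^2\ge\alpha_s\int v_s(t)^2(t-1/b)^{-2s}dt=\alpha_s\int_0^bv(t)^2\big(t(b-t)/b\big)^{-2s}dt.\qquad∎$$

Let $\mathcal C$ be the class of nonnegative, continuous, compactly supported functions that consist of finitely many $C^2$ pieces and are positive exactly on a finite union of intervals. Their Fourier transforms are $O(\omega^{-2})$, so their norms $\|\cdot\|_s$ are finite.

Boundedness of $u\mapsto|u|$ in Sobolev spaces of order $s<\frac32$ is due to Bourdaud and Meyer [2] and Oswald [16]; see also Savaré [20]. Musina and Nazarov [15] show that this map increases $\|\cdot\|_s$. We need the exact constant, which we have not found in the literature.

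**Proposition 2.1.** *Let $1<s<\frac32$.*

*(i) If $f,g\in\mathcal C$ and $fg=0$, then $\langle f,g\rangle_s\le|\sin\pi s|\,\|f\|_s\|g\|_s$. Consequently*
$$\|f-g\|_s\ge|\cos\pi s|\,\|f\|_s.\tag{2.9}$$

*(ii) For nonnegative $f\in C_c^\infty(0,\infty)$ and $g(t)=f(-t)$, the ratio $\langle f,g\rangle_s/\|f\|_s^2$ can be made arbitrarily close to $|\sin\pi s|$.*

**Proof.** Part (i). Let $O_1,\dots,O_k$ be the components of $\{f>0\}$ and of $\{g>0\}$, and let $v_j=(f+g)\mathbf 1_{O_j}$. Shrinking $v_j$ towards the midpoint of $O_j$ and mollifying approximates it in $\|\cdot\|_s$. We may therefore assume $0\le v_j\in C_c^\infty(O_j)$. On each $O_j$, let $d$ be the function of Lemma 2.2(ii) for that interval.

We claim that, for $t\in O_i$,
$$\sum_{j\ne i}\int_{O_j}d(\tau)^{s-1/2}|t-\tau|^{-1-2s}d\tau\le\beta_s\,d(t)^{-s-1/2}.\tag{2.10}$$
By translation and scaling, take $O_i=(0,1)$. For $\tau\in O_j$ with $j\ne i$,
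$$d(\tau)\le\operatorname{dist}(\tau,\partial O_j)\le\operatorname{dist}(\tau,O_i)\le\tau(\tau-1).$$
We insert this bound, extend the integral to $\mathbb R\setminus[0,1]$, and substitute $a=(\tau-1)/\tau$. The left side of (2.10) is then at most
$$\int_0^\infty a^{s-1/2}(1-t+ta)^{-1-2s}da=\beta_s\,(t(1-t))^{-s-1/2},$$
which proves the claim.

Next we use
$$2v_i(t)v_j(\tau)\le v_i(t)^2\Big(\frac{d(\tau)}{d(t)}\Big)^{s-1/2}+v_j(\tau)^2\Big(\frac{d(t)}{d(\tau)}\Big)^{s-1/2}.$$
Together with (2.7), (2.10) and Lemma 2.2(ii), this gives, with the first sum over ordered pairs,
$$\sum_{i\ne j}\langle v_i,v_j\rangle_s\le\gamma_s\beta_s\sum_i\int v_i^2d^{-2s}\le|\sin\pi s|\sum_i\|v_i\|_s^2.$$
All the products $\langle v_i,v_j\rangle_s$ are nonnegative by (2.7). Hence the left side is at least $2\langle f,g\rangle_s$, and $\sum_i\|v_i\|_s^2\le\|f\|_s^2+\|g\|_s^2$. Rescaling $f$ and $g$ to equal norms proves the first assertion. For (2.9), minimize $\|f\|_s^2-2|\sin\pi s|\|f\|_s\|g\|_s+\|g\|_s^2$ over $\|g\|_s$.

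Part (ii). Take $0\le\chi\in C_c^\infty(\mathbb R)$ with $\int\chi^2=1$. Put $F(u)=R^{-1/2}\chi(u/R)$ and $f(t)=t^{s-1/2}F(\log t)$. The multiplier in (2.8) is continuous and grows polynomially, so $\|f\|_s^2\to\alpha_s$ as $R\to\infty$. By (2.7),
$$\langle f,g\rangle_s=\gamma_s\iint\frac{F(u)F(u')\,du\,du'}{(2\cosh\frac{u-u'}2)^{1+2s}}\ \longrightarrow\ \gamma_s\int\frac{du}{(2\cosh\frac u2)^{1+2s}}=\gamma_s\beta_s.\qquad∎$$

### 2.2 Second differences of the solution

For $a\in\mathbb R^l$ put $D_a^2V(\xi)=V(\xi)-2V(\xi+a)+V(\xi+2a)$. Part (ii) below is proved by absorbing a contraction into (2.9), in the spirit of Meyers' argument for elliptic equations [14].

**Proposition 2.2.** *Let Assumptions 2.1 and 2.2 hold. There is $r>0$, depending only on $\kappa,L,s,\rho$, such that for all unit vectors $e$ and all $0<h\le r/2$:*

*(i) $\mathbb E\|D_{he}^2V(\xi)\|\le C4^mh^s$;*

*(ii) $\mathbb E\|D_{he}^2V(\xi)\|\le Ch^s$ if $s<s^*(\rho)$.*

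**Proof.** Take $r\le\min\{1,\kappa/(10L)\}$. If $s<s^*(\rho)$, let $\sigma=(s+s^*(\rho))/2$. Then $s<\sigma<\frac32$ and $\rho<|\cos\pi\sigma|$. In this case we also require
$$\rho':=\rho+10Lr/\kappa<|\cos\pi\sigma|.\tag{2.11}$$

Step 1 (reduction to analytic data on a line). Cover $\Xi$ by at most $C$ balls of radius $r$ with centers $\xi_0\in\Xi$. Consider lines $t\mapsto\xi_1+te$ with $\|\xi_1-\xi_0\|\le r$, and regard all functions as functions of $t$. By the density bound and Fubini's theorem, it suffices to prove the stated bounds for $\int_{-r}^r\|D_h^2V(t)\|dt$ on each such line.

For $H=M,q$, let $H_h$ be the convolution of $H$ along the line with the centered Gaussian density of variance $h^2$. Then $H_h$ is real analytic, $H_h$ and $H_h'$ are bounded by $C$, and
$$\|H_h-H\|\le Ch^s,\qquad\|H_h'(t)-H_h'(\tau)\|\le C\mu(|t-\tau|),\qquad\mu(a):=\min\{a^{s-1},h^{s-2}a\}.\tag{2.12}$$
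Also $\|M_h-M\|\le Lh$, so on $[-3r,3r]$
$$\|M_h(t)-M(\xi_0)\|\le5Lr\le\kappa/2.\tag{2.13}$$
By (2.3), replacing $(M,q)$ by $(M_h,q_h)$ changes $V$ by at most $Ch^s$ on this interval, and the new $V$ is bounded by $C$ and $C$-Lipschitz. We make this replacement and drop the subscript.

For $J\subset\{1,\dots,m\}$, let $Y^J$ equal $-M_{JJ}^{-1}q_J$ on $J$ and zero elsewhere. Put $V^J=(Y^J,MY^J+q)$. These functions are analytic near $[-3r,3r]$. Since $\|M_{JJ}^{-1}\|\le2/\kappa$, on this interval they satisfy
$$\|(V^J)'\|\le C,\qquad\|(V^J)''\|\le Ch^{s-2}.$$
We have $V(t)=V^J(t)$ exactly when $V^J(t)\ge0$, and for each $t$ this holds for some $J$. Each component of each $V^J$ vanishes identically or has finitely many zeros in $[-3r,3r]$. Hence the interval splits into finitely many pieces, on each of which $V$ equals a single $V^J$. Inside a piece, each component of $V$ is positive throughout or zero throughout.

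Step 2 (Part (i)). The interiors of the pieces contribute at most $Ch^{s-2}$ to the total variation of $V'$. Fix $J,J'$, and let $t_1<\dots<t_k$ be the points where $V$ passes from $V^J$ to $V^{J'}$. The function $v=V^J-V^{J'}$ vanishes at these points, and the jump of $V'$ at $t_i$ has norm $\|v'(t_i)\|$.

For $i<k$, the derivative $v'$ has mean zero on $[t_i,t_{i+1}]$, so $\|v'(t_i)\|\le Ch^{s-2}(t_{i+1}-t_i)$. Moreover $\|v'(t_k)\|\le C$. Summing over $i$ and over the $4^m$ pairs bounds the total variation of $V'$ by $C4^mh^{s-2}$. The integral $\int_{-r}^r\|D_h^2V\|$ is at most $h^2$ times this variation.

Step 3 (Part (ii)). Choose $\epsilon$ as in (2.5) for $\xi_0$. Then $(1-\rho)/L\le\epsilon\le2/\kappa$. By (2.13), $T(t)=I-\epsilon M(t)$ has norm at most $\rho'$ on $[-3r,3r]$. Extend $T$ from this interval by its endpoint values.

Fix a smooth $\eta$ that equals $1$ on $[-2r,2r]$, is positive on $(-3r,3r)$ and vanishes elsewhere. Put $f=\eta Y$ and $g=\epsilon\eta Z$. Their components belong to $\mathcal C$ and satisfy $f_jg_j=0$. Since $f-g=Tf-\epsilon\eta q$, we have almost everywhere
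$$(f-g)'=Tf'+\big(T'f-\epsilon(\eta q)'\big).$$
Note that $\min\{1,a\}\le\mu(a)$. By (2.12), both $T$ and the bracket therefore have modulus of continuity $C\mu$. As $\|f'\|\le C$, for almost all $t,\tau$,
$$\|(f-g)'(t)-(f-g)'(\tau)\|\le\rho'\|f'(t)-f'(\tau)\|+C\mu(|t-\tau|).$$
The last term can be omitted when both points lie outside $[-3r,3r]$. Splitting the integral at $a=h$ gives
$$\int_0^\infty\mu(a)^2a^{1-2\sigma}da\le Ch^{2s-2\sigma}.$$
We apply (2.9) with exponent $\sigma$ to each component, and then use (2.6) and Minkowski's inequality:
$$|\cos\pi\sigma|\,\|f\|_\sigma\le\|f-g\|_\sigma\le\rho'\|f\|_\sigma+Ch^{s-\sigma}.$$
All these norms are finite, so (2.11) gives $\|f\|_\sigma+\|g\|_\sigma\le Ch^{s-\sigma}$. By Plancherel's theorem,
$$\|D_h^2(\eta V)\|_{L^2}\le Ch^\sigma\|\eta V\|_\sigma\le Ch^s.$$
Since $D_h^2(\eta V)=D_h^2V$ on $[-r,r]$, the Cauchy–Schwarz inequality completes the proof. ∎

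## 3 The discretization scheme

### 3.1 Description of the scheme and a residual bound

Let $\Xi_1,\dots,\Xi_K$ be disjoint Borel subsets of $\Xi$ whose probabilities $p_i>0$ sum to one. Let $\Delta$ be their largest diameter, and let $\mathbb E_i$ be the expectation conditional on $\Xi_i$. The scheme of [5] is
$$
\begin{cases}
0\le x\perp Ax+\sum_ip_i\mathbb E_i[B]\mathbf y_i+q_1\ge0,\\
0\le\mathbf y_i\perp\mathbb E_i[M]\mathbf y_i+\mathbb E_i[N]x+\mathbb E_i[q_2]\ge0,\quad i=1,\dots,K.
\end{cases}\tag{3.1}
$$
Averaging preserves (2.1) and the norm bounds. So Lemma 2.1(i) applies to the first stage map $G^K$ of (3.1), and there is a unique solution $(x^K,\mathbf y^K)$.

A step function cannot in general approximate $y^*$ uniformly to better than first order. We therefore compare $\mathbf y_i^K$ with the cell mean of $y^*$. We also measure the policy obtained by solving the second stage at $x^K$ after $\xi$ is observed:
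$$e_K=\|x^K-x^*\|+\sum_ip_i\|\mathbf y_i^K-\mathbb E_iy^*\|+\sup_{\xi\in\Xi}\|\bar y(x^K,\xi)-y^*(\xi)\|.$$
Up to a second order term, this error is controlled by the failure of the cell means to be complementary.

**Lemma 3.1.** *Under Assumption 2.1,*
$$e_K\le C(\Delta^2+R_K),\qquad R_K:=\sum_ip_i\|\min(\mathbb E_iY,\mathbb E_iZ)\|.$$

**Proof.** For $H=M,B$, Lipschitz continuity gives
$$\|\mathbb E_i[HY]-\mathbb E_i[H]\mathbb E_iY\|=\|\mathbb E_i[(H-\mathbb E_iH)(Y-\mathbb E_iY)]\|\le C\Delta^2.\tag{3.2}$$
Thus $\mathbb E_i[M]\mathbb E_iY+\mathbb E_iq$ lies within $C\Delta^2$ of $\mathbb E_iZ$. Let $\tilde Y_i=\operatorname{sol}(\mathbb E_iM,\mathbb E_iq)$. By (2.2),
$$\sum_ip_i\|\mathbb E_iY-\tilde Y_i\|\le C(\Delta^2+R_K).$$
Now (2.3) and (3.2) give
$$\kappa\|x^K-x^*\|\le\|G(x^*)-G^K(x^*)\|=\Big\|\sum_ip_i\big(\mathbb E_i[BY]-\mathbb E_i[B]\tilde Y_i\big)\Big\|\le C(\Delta^2+R_K).$$
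Finally, both $\|\mathbf y_i^K-\tilde Y_i\|$ and $\|\bar y(x^K,\xi)-y^*(\xi)\|$ are at most $C\|x^K-x^*\|$. ∎

### 3.2 Quantitative convergence analysis

Let $\mathcal E(\delta)$ be the supremum of $e_K$ over all partitions with $\Delta\le\delta$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\rho$ satisfy (2.5).*

*(i) We have $\int_0^1\mathcal E(\delta)\delta^{-2}d\delta\le Cm$. In particular, $\mathcal E(\delta)=o(\delta)$ as $\delta\to0$.*

*(ii) If Assumption 2.2 holds with $s\in(1,2]$, then $\mathcal E(\delta)\le C4^m\delta^s$ for $0<\delta\le1$.*

*(iii) If Assumption 2.2 holds with $1<s<1+\frac1\pi\arccos\rho$, then $\mathcal E(\delta)\le C\delta^s$ for $0<\delta\le1$.*

*In each case $C$ depends only on $l,\kappa,L,s,\rho$.*

**Proof.** Part (i). The function $w=Y-Z$ is Lipschitz with some constant $0<L_w\le C$, and $Y=w_+$, $Z=(-w)_+$. If $\min(\mathbb E_iY_j,\mathbb E_iZ_j)>0$, then $w_j$ takes both signs on $\Xi_i$, so $|w_j|\le L_w\delta$ on the whole cell. Hence
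$$R_K\le\sum_{j=1}^m\mathbb E\big[|w_j|\,\mathbf 1_{\{|w_j|\le L_w\delta\}}\big].$$
The right side does not depend on the partition. For each $a>0$, we have $\int_0^\infty a\mathbf 1_{\{a\le L_w\delta\}}\delta^{-2}d\delta=L_w$. Lemma 3.1 and Tonelli's theorem give the integral bound. Since $\mathcal E$ is nondecreasing,
$$\frac{\mathcal E(\delta)}{2\delta}\le\int_\delta^{2\delta}\mathcal E(t)t^{-2}dt\to0.$$

Parts (ii) and (iii). Since $R_K\le C$, we may assume $\delta\le r/4$, with $r$ from Proposition 2.2. Fix $a_i\in\Xi_i$ and a point $\zeta$ with $\|\zeta-a_i\|\le\delta$. For each $j$, one of $Y_j(\zeta)$ and $Z_j(\zeta)$ is zero. If $Y_j(\zeta)=0$, then for every $\xi\in\Xi_i$
$$0\le Y_j(\xi)\le Y_j(\xi)-2Y_j(\zeta)+Y_j(2\zeta-\xi)=D^2_{\zeta-\xi}Y_j(\xi).$$
Otherwise the same holds for $Z_j$. Taking conditional expectations and then norms, we obtain
$$\|\min(\mathbb E_iY,\mathbb E_iZ)\|\le\mathbb E_i\|D^2_{\zeta-\xi}V(\xi)\|.$$
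Average this over $\zeta$ in the ball of radius $\delta$ about $a_i$. For each $\xi\in\Xi_i$, that ball lies in the ball of radius $2\delta$ about $\xi$. So the left side is at most $2^l$ times the average of $\mathbb E_i\|D_a^2V(\xi)\|$ over $\|a\|\le2\delta$. Summing with weights $p_i$ gives
$$R_K\le2^l\sup_{\|a\|\le2\delta}\mathbb E\|D_a^2V(\xi)\|.$$
Proposition 2.2 and Lemma 3.1 complete the proof. ∎

**Remark 3.1.** The critical order can be expressed through condition numbers. If every $M(\xi)$ is symmetric with condition number at most $\chi$, we may take $\rho=(\chi-1)/(\chi+1)$, and then
$$s^*=1+\frac2\pi\arctan\chi^{-1/2}.$$
Without symmetry, suppose that $\|M(\xi)\|$ is at most $\chi$ times the monotonicity modulus of $M(\xi)$. Then $\rho=(1-\chi^{-2})^{1/2}$ is admissible, and
$$s^*=1+\frac1\pi\arcsin\chi^{-1}.$$
For $\chi>1$, the symmetric and orthogonal matrices in Theorem 4.1 show that neither value can be increased.

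## 4 Sharpness of the error bounds

Our examples are absolute value equations, whose equivalence with linear complementarity problems is well known [13]. The following lemma turns them into two-stage problems.

**Lemma 4.1.** *Let $\theta\in(0,\frac\pi2)$ and $\nu=\tan\frac\theta2$. Let $S\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$ satisfy $\|S\|\le\nu$ and $\|b\|\le1$, and let $g:\Xi\to\mathbb R^k$ be Lipschitz. Put $\Psi(v)=b^T|w|$, where $w$ is the unique solution of $w=S|w|+v$.*

*There is an SLCP with $n=1$, $m=2k$, constant matrices $A,B,M$, $N=B^T$, and $q_2=\Theta g-B^T$ for a constant matrix $\Theta$, with the following properties.*

*(i) Condition (2.1) holds with $\kappa=\frac14\cos\theta$, and (2.5) holds with $\rho=\sin\theta$. The norms of $A,B,M,\Theta,q_1$ are bounded in terms of $\theta$ and $\sup\|g\|$. The matrix $M$ can be chosen symmetric, or orthogonal with monotonicity modulus at least $\cos\theta$.*

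*(ii) If $g(\xi)$ is replaced in the second stage by a vector taking values $g^i$ with probabilities $p_i$, the new first stage solution $\tilde x$ satisfies*
$$|\tilde x-x^*|\ge c(\theta)\Big(\mathbb E\Psi(g(\xi))-\sum_ip_i\Psi(g^i)\Big).\tag{4.1}$$

**Proof.** Put
$$S_0=\frac12\begin{pmatrix}S&S\\-S&-S\end{pmatrix},\qquad\tilde S=S_0\pm S_0^T,\qquad M=(I+\tilde S)^{-1}(I-\tilde S),$$
and let $\Theta v=-(I+\tilde S)^{-1}(v,-v)$ and $B=(b^T,b^T)$. The matrix $\tilde S$ maps $(v,v)$ to $(Sv,-Sv)$ and $(v,-v)$ to $\pm(S^Tv,S^Tv)$, so $\|\tilde S\|\le\nu$. The plus sign makes $M$ symmetric, and the minus sign makes it orthogonal.

If $w=S|w|+v$, then $\tilde w=(w,-w)$ satisfies $\tilde w=\tilde S|\tilde w|+(v,-v)$. For $y=\tilde w_+$ and $z=(-\tilde w)_+$, this reads $z=My+\Theta v$. Hence $B\operatorname{sol}(M,\Theta v)=\Psi(v)$.

Part (i). If $u=(I+\tilde S)v$, then $Mu=(I-\tilde S)v$. Since $(1-\nu^2)/(1+\nu^2)=\cos\theta$,
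$$2u^TMu=2\big(\|v\|^2-\|\tilde Sv\|^2\big)\ge\cos\theta\,\big(\|u\|^2+\|Mu\|^2\big).$$
This gives $\|I-(\cos\theta)M\|\le\sin\theta$ and $u^TMu\ge2\kappa\|u\|^2$, as well as the modulus in the orthogonal case. For scalar $z$ we have $|2zBu|\le\kappa\|u\|^2+2z^2/\kappa$, so (2.1) holds with $A=\kappa+2/\kappa$. We set $q_1=-A-\mathbb E\Psi(g(\xi))$. The norm bounds are then immediate.

Part (ii). By construction $G(1)=0$, so $x^*=1$. Let $\tilde G$ be the first stage map of the modified problem. The bracket in (4.1) equals $-\tilde G(1)$, whereas $\tilde G(\tilde x)\ge0$. The Lipschitz constant of $\tilde G$ is bounded in terms of $\theta$, and (4.1) follows. ∎

### 4.1 The critical order

For constant matrices and affine $q_2$, scheme (3.1) replaces $P$ by a distribution on the points $\mathbb E_i\xi$. The next theorem therefore covers every partition.

**Theorem 4.1.** *Let $P$ be uniform on $\Xi=[0,1]^l$, let $0<\rho<1$, and let $s>s^*(\rho)$. There are $\kappa,L,c>0$, depending only on $l,\rho,s$, with the following property.*

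*For every $K$ and all $\xi^1,\dots,\xi^K\in\Xi$, there is an SLCP such that replacing $P$ by any distribution on $\{\xi^1,\dots,\xi^K\}$ moves the first stage solution by at least $cK^{-s/l}$. This SLCP has $n=1$, constant matrices and affine $q_2$. It satisfies Assumption 2.1, condition (2.5), and Assumption 2.2 with every exponent in $(1,2]$. The matrix $M$ may be of either type in Lemma 4.1(i).*

Equal cubes have $\Delta=\sqrt l\,K^{-1/l}$. Given an order above $s^*(\rho)$, we can apply the theorem with $s$ strictly between the two values. This shows that Theorem 3.1(iii) fails for that order.

**Proof.** We may assume $s<\frac32$. Put $\theta=\arcsin\rho$ and $\nu=\tan\frac\theta2$. In this proof, constants depend only on $l,\rho,s$.

Since $s>\frac32-\frac\theta\pi$, we have $|\sin\pi s|>\cos\theta$. By Proposition 2.1(ii), there is $f$ for which the ratio there has a value $c_0>\cos\theta$. Both $u(t)=f(t)-f(-t)$ and $|u|$ are smooth, and
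$$\frac{\|u\|_s^2}{\||u|\|_s^2}=\frac{1-c_0}{1+c_0}<\nu^2.$$
Fix $\nu_1<\nu$ with $\|u\|_s<\nu_1\||u|\|_s$, and let $\varepsilon=(\nu-\nu_1)/2$. We first build an equation $w=S|w|+g$ in an $L^2$ space, and then make it finite dimensional.

Step 1 (a solution that reproduces itself at all small scales). For $v\in\{u,|u|\}$, define $W_v(t)\in L^2((0,1)\times\mathbb R)$ by
$$W_v(t)(a,\tau)=a^{s-1}v\big((\tau-t)/a\big).$$
This is continuous in $t$, and $|W_u|=W_{|u|}$. Its Fourier transform in $\tau$ is $e^{-i\omega t}k_v(\omega)$, where $k_v(\omega)\in L^2(0,1)$ is the function $a\mapsto a^s\hat v(a\omega)$. As $|\omega|\to\infty$,
$$|\omega|^{1+2s}\|k_v(\omega)\|^2=\int_0^{|\omega|}a^{2s}|\hat v(a)|^2da\longrightarrow\pi\|v\|_s^2.$$
So there is $\omega_0$ with $\|k_u(\omega)\|\le\nu_1\|k_{|u|}(\omega)\|$ for $|\omega|>\omega_0$. Because $\int|u|>0$, the continuous function $k_{|u|}$ never vanishes. Hence, for all $\omega$,
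$$\|k_{|u|}(\omega)\|^2\ge c(1+|\omega|)^{-1-2s}.\tag{4.2}$$

Define an operator $T_1$ frequency by frequency. For $|\omega|>\omega_0$, it sends $k_{|u|}(\omega)$ to $k_u(\omega)$ and annihilates the orthogonal complement of $k_{|u|}(\omega)$. For $|\omega|\le\omega_0$, it is zero. Then $\|T_1\|\le\nu_1$. The operator preserves real functions, since $k_v(-\omega)=\overline{k_v(\omega)}$.

The remainder $z(t)=W_u(t)-T_1|W_u(t)|$ has Fourier transform $e^{-i\omega t}k_u(\omega)\mathbf 1_{\{|\omega|\le\omega_0\}}$, so it is smooth in $t$. For $|t|\le R:=\sqrt l$, we can therefore write
$$z(t)=z_0(t)+\frac12\int_{-R}^Rz''(\tau)|t-\tau|\,d\tau$$
with $z_0$ affine. Let $W_0(t)\in L^2(-R,R)$ be the function $\tau\mapsto\Lambda(t-\tau)$, and let $T_0\phi=(2\Lambda)^{-1}\int_{-R}^Rz''\phi$. Choose $\Lambda$ so large that $\|T_0\|\le\varepsilon$. Then
$$W_u(t)=T_0|W_0(t)|+T_1|W_u(t)|+z_0(t),\qquad|t|\le R.$$

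Now let $e$ range over the unit sphere of $\mathbb R^l$ with surface measure (counting measure if $l=1$). Define
$$w_0(\xi)=(W_0(e^T\xi))_e,\qquad w_1(\xi)=(W_u(e^T\xi))_e,\qquad g_1(\xi)=(z_0(e^T\xi))_e.$$
Write $\mathcal H_0$ and $\mathcal H_1$ for the product $L^2$ spaces containing $w_0$ and $w_1$. Letting $T_0,T_1$ act separately for each $e$, we get
$$w_1=T_0|w_0|+T_1|w_1|+g_1\quad\text{on }\Xi,\tag{4.3}$$
where $w_0$ and $g_1$ are affine.

Step 2 (the scenarios miss part of this solution). We use Pitt's argument for local nondeterminism of Gaussian fields [18]. Put $X=|w_1|$ and $d(\xi)=\min_i\|\xi-\xi^i\|$. Let $Q$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{X(\xi^1),\dots,X(\xi^K)\}$.

Fix $\xi^0\in\Xi$ with $d=d(\xi^0)>0$, and real numbers $\lambda_0=1,\lambda_1,\dots,\lambda_K$. Plancherel's theorem, (4.2) and polar coordinates give
$$\Big\|\sum_j\lambda_jX(\xi^j)\Big\|^2\ge c\int_{\mathbb R^l}\Big|\sum_j\lambda_je^{i\omega^T\xi^j}\Big|^2(1+\|\omega\|)^{-l-2s}d\omega.$$
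Fix a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$, and put $\psi_d=\psi((\cdot-\xi^0)/d)$. Then $\sum_j\lambda_j\psi_d(\xi^j)=1$. Since $d\le\sqrt l$,
$$\int|\hat\psi_d(\omega)|^2(1+\|\omega\|)^{l+2s}d\omega\le Cd^{-2s}.$$
Fourier inversion and the Cauchy–Schwarz inequality yield $1\le Cd^{-2s}\|\sum_j\lambda_jX(\xi^j)\|^2$. Thus $\|QX(\xi)\|\ge c\,d(\xi)^s$ on $\Xi$. By a volume count, $d(\xi)\ge cK^{-1/l}$ on at least half of the cube. Therefore
$$\mathbb E\|QX(\xi)\|\ge cK^{-s/l},\qquad QX(\xi^i)=0\quad(i=1,\dots,K).\tag{4.4}$$

Step 3 (passing the missed part to the first stage). Let $\mathcal H_2=L^2(0,1)$. Let $U:\mathcal H_1\to\mathcal H_2$ be a linear isometry that maps an orthonormal basis to independent standard normal variables. Then $\int_0^1|Uv|=\sqrt{2/\pi}\,\|v\|$ for all $v$. In $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$, put
$$w=(w_0,w_1,\varepsilon UQX),\qquad g=(w_0,g_1,0),\qquad b=(0,0,1),$$
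$$S(v_0,v_1,v_2)=(0,\ T_0v_0+T_1v_1,\ \varepsilon UQv_1).$$
By (4.3), $w=S|w|+g$. Moreover $\|b\|=1$ and $\|S\|\le\nu_1+2\varepsilon=\nu$. The affine map $g$ depends neither on $K$ nor on the scenarios. By (4.4), the function
$$\varphi(\xi)=\langle b,|w(\xi)|\rangle=\varepsilon\sqrt{2/\pi}\,\|QX(\xi)\|$$
vanishes at every $\xi^i$ and has mean at least $cK^{-s/l}$.

Step 4 (finite dimension). The set $w(\Xi)$ is compact in the $L^2$ space $\mathcal H$. Given $\eta>0$, it therefore lies within distance $\eta$ of the span of the indicators of finitely many disjoint sets of finite positive measure. Let $\Pi$ be the orthogonal projection onto this span. The normalized indicators identify the span with some $\mathbb R^k$, preserving norms and absolute values.

Let $\tilde w(\xi)$ solve $\tilde w=\Pi S|\tilde w|+\Pi g(\xi)$ in this space. Then $\tilde w-\Pi w=\Pi S(|\tilde w|-|w|)$, so
$$\|\tilde w-w\|\le\nu\|\tilde w-w\|+\eta.$$
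Consequently $\tilde\varphi=\langle\Pi b,|\tilde w|\rangle=\langle b,|\tilde w|\rangle$ differs from $\varphi$ by at most $\eta/(1-\nu)$ on $\Xi$. For small $\eta$,
$$\mathbb E\tilde\varphi-\max_i\tilde\varphi(\xi^i)\ge cK^{-s/l}.$$
Apply Lemma 4.1 to $\Pi b$, $\Pi g$ and the restriction of $\Pi S$ to $\mathbb R^k$. The coefficients of $\Pi g$ are bounded by those of $g$, so $\kappa$ and $L$ depend only on $l,\rho,s$. ∎

### 4.2 Examples

In the first two examples we use Lemma 4.1 with $k=1$, $S=0$ and $b=1$. For scheme (3.1), it gives
$$|x^K-x^*|\ge c\sum_ip_i\big(\mathbb E_i|g|-|\mathbb E_ig|\big),\tag{4.5}$$
and every term of the sum is nonnegative.

**Example 4.1** (Theorem 3.1(i) is best possible). Let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing with $\int_0^1\varphi(\delta)\delta^{-2}d\delta<\infty$. The numbers $a_j=2^j\varphi(2^{1-j})$, $j\ge1$, then have a finite sum $a$. We give two fixed problems with $\mathcal E(\delta)\ge c\varphi(\delta)$ for all $\delta\in(0,1]$, where $c$ may depend on $\varphi$.

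(a) *Uniform distribution.* Place intervals $O_j$ of lengths $2^{-j}\lceil2^ja_j\rceil$ one after another, and let $P$ be uniform on their bounded union. On $O_j$, let $g$ be a sine wave that starts at zero and has period and amplitude $2^{-j}$. Then $g$ is Lipschitz. For $2^{-j}<\delta\le2^{1-j}$, take a partition with $\Delta\le\delta$ that has the periods in $O_j$ among its cells. The sum in (4.5) is at least $ca_j2^{-j}\ge c\varphi(\delta)$.

(b) *Affine data.* Let $g(\xi)=\xi$, and let $P$ spread mass $a_j/a$ uniformly over $\{2^{-j-2}<|\xi|\le2^{-j-1}\}$. For $2^{-j}<\delta\le2^{1-j}$, the cell $[-2^{-j-1},2^{-j-1}]$ contributes at least $2^{-j-2}a_j/a\ge c\varphi(\delta)$.

So neither the smoothness nor the density bound can simply be omitted from Assumption 2.2.

**Example 4.2** (the order in Theorem 3.1(ii)). Let $P$ be uniform on $[0,1]$, and use $K$ equal cells. The functions $g(\xi)=K^{-s}\sin(2\pi K\xi)$ satisfy Assumption 2.2 uniformly in $K$, and the sum in (4.5) equals $\frac2\pi K^{-s}$. For the fixed function $g(\xi)=\xi-\frac12$ and odd $K$, it equals $\frac14K^{-2}$. Thus further smoothness cannot raise the order above two.

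**Example 4.3** (the constant in Theorem 3.1(ii)). We iterate the tent map $T(t)=2|t|-1$, as Telgarsky [21] does for neural networks. Let $P$ be uniform on $[-1,1]$, and let $2^{1-s}<\nu<1$. Consider
$$w_1=\xi,\qquad w_{j+1}=\nu|w_j|-(\nu/2)^j,\quad j=1,\dots,k-1.$$
This system has the form $w=S|w|+g$, where $\|S\|\le\nu$ and $g$ is affine with coefficients bounded uniformly in $k$. Its last component is $w_k=(\nu/2)^{k-1}T^{\circ(k-1)}(\xi)$.

The iterate $T^{\circ(k-1)}$ maps each of $2^{k-1}$ equal cells affinely onto $[-1,1]$. So $|w_k|$ vanishes at all cell midpoints and has mean $\frac12(\nu/2)^{k-1}$. Take $b$ to be the last unit vector. Lemma 4.1 gives problems with $m=2k$ and fixed $\kappa,L,\rho$ for which
$$|x^K-x^*|\ge c\,(2^{s-1}\nu)^{m/2}\Delta^s.$$
Since $2^{s-1}\nu>1$, the factor $4^m$ in Theorem 3.1(ii) cannot be replaced by a subexponential one for any $s\in(1,2]$.
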